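\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lam}{\bm\Lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Monotone Scheduling with Rate Adaptation under Finite-Bit Knowledge of Channel/Estimator Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless scheduler that works from imperfect channel estimates relies on the joint statistics of channel and estimator. We ask how many bits of these statistics it needs, in the worst case, to support a fraction $\rho$ of the stability region. We consider $N$ independent users, \textit{i.i.d.} channels and $K$ rates. The estimator marginals are known, each estimate value has probability at least $1/M$, and a higher estimate indicates a stochastically better channel. The bits do not depend on the load. They select a stationary policy that is monotone, scale invariant and continuous in the queue lengths, such as a dithered maximum-weight policy. For $M\ge N$ and large $N$, the answer is $0$, then $\Theta(N\log N)$, then $\Theta(N\log M)$ as $\rho$ increases, and we locate both transitions exactly. For $\rho=1-\eps$ with small $\eps$, it is $\Theta(\eps^{-1/2}N\log N)$ when there is one rate and $\Theta(\eps^{-1}N\log M\log K)$ when there are several.
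\end{abstract}

\section{Introduction}

With perfect channel state information, maximum-weight scheduling stabilizes a downlink throughout the interior of its stability region, and it uses no statistics to do so \cite{TE}. With imperfect information, the weight of a user depends on how likely a transmission is to succeed given the estimate. Ouyang, Murugesan, Eryilmaz and Shroff \cite{OMES} characterize the stability region in this setting and give a throughput-optimal policy that reads these probabilities from a table. For a scheduler that starts with the estimator marginals alone, they propose exploration slots in which every entry of the table is learned.

The cost of learning has since been studied in several models. In \cite{KSJS}, the authors bound the excess queue length caused by unknown service rates. In \cite{WAN}, the authors bound the backlog of a single link that adapts its rate from acknowledgments. In \cite{XZ}, the authors study the fraction of the stability region that remains when the queues are observed through a noisy channel and memory is limited.

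A separate line of work schedules by ranks, serving the user whose channel is best relative to its own distribution \cite{Park,PdV,JJL}. In fair division, the authors of \cite{BHP} show that allocation by ranks is within a constant factor of Pareto efficiency, and that a constant loss is unavoidable for envy-free ordinal algorithms. In \cite{AFT}, the authors quantify the loss from reducing a signal to a few quantile classes.

We study what lies between knowing only ranks and knowing the whole table: \emph{how much of the table does the scheduler need?} We measure this in bits and allow any encoding, including a joint encoding of all users. The bits describe the statistics once and for all, so they are different from the feedback bits that describe the channel in each slot. To our knowledge, this question has not been studied. For the model and the class of \emph{regular} policies defined in Section 2, our contributions are the following.
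\begin{itemize}
\item We show that the number of bits has three regimes, with explicit boundaries. No bits are needed up to a first threshold. Any fixed improvement on that threshold costs order $\log N$ bits per user. This order suffices below a second threshold, however fine the estimator is. Above the second threshold, the cost is order $\log M$ bits per user.
\item We determine, up to absolute constants, the cost of supporting a fraction $1-\eps$ of the region, for small $\eps$ and large networks. It grows as $\eps^{-1/2}$ when only the user has to be chosen, and as $\eps^{-1}$ when the rate has to be chosen as well.
\end{itemize}

Section 2 sets up the model. Section 3 treats a scheduler with no bits, which serves as the benchmark. Section 4 contains the main results, and Section 5 concludes. Complete proofs are in the appendices.

\section{System Model}

A base station serves $N$ users in slotted time. The available rates are positive integers $r_1<\dots<r_K$, and we put $r_0=0$. User $i$ has channel state $C_i[t]\in\{r_0,\dots,r_K\}$. The scheduler sees an estimate $\widehat C_i[t]$ from a finite ordered set, which, unlike in \cite{OMES}, need not be the set of channel states. The pairs $(C_i[t],\widehat C_i[t])$ are \textit{i.i.d.} over time and independent across users.

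At most one user is served in a slot. The service $S_i[t]$ equals $r$ if user $i$ is served at a rate $r\le C_i[t]$, and is zero otherwise. The queues evolve as
\[
Q_i[t+1]=\big[Q_i[t]-S_i[t]\big]^++A_i[t].
\]
The arrival vectors are \textit{i.i.d.}, integer valued and independent of the channels. They have mean $\bm\lambda$ and finite second moments, and they equal $\bm0$ with positive probability. The system is \emph{stable} if $\bm Q[t]$ converges in distribution from every initial state.

An \emph{instance} is a choice of channel/estimator joint statistics in which, for every $i$ and $r$, $P(C_i\ge r\mid\widehat C_i=\hat c)$ is nondecreasing in $\hat c$, and $P(C_i>0)>0$. The estimator marginals are known. They have \emph{resolution $M$} if every estimate value has probability at least $1/M$.

It is convenient to work with ranks. Divide $(0,1]$ into consecutive intervals, one for each estimate value of user $i$ from highest to lowest, with lengths equal to their probabilities. Draw $V_i$ uniformly from the interval of $\widehat C_i$. Then $V_i$ is uniform, $T_i=-\ln(1-V_i)$ is a unit exponential, and small values are good. The goodputs
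\[
g_{ik}(v)=r_kP(C_i\ge r_k\mid V_i=v),\qquad g_i(v)=\max_k g_{ik}(v)
\]
are nonincreasing step functions. A \emph{rule} chooses a user and a rate, or idles, as a randomized function of the current estimates. By \cite[Proposition 1]{OMES}, the stability region $\Lam$ is the set of mean service vectors of all rules. It is compact and convex, with
\[
h(\bm w):=\max_{\bm\lambda\in\Lam}\bm w\cdot\bm\lambda=E\max_i w_ig_i(V_i),\qquad \bm w\ge\bm0 .
\]

A stationary policy assigns a rule to each $\bm q\in\mathbb R_+^N$. We write $\pi_{ik}(\bm q,\hat{\bm c})$ for the probability of serving user $i$ at rate $r_k$, and
$m_i(\bm q)=E\sum_k\pi_{ik}(\bm q,\widehat{\bm C})g_{ik}(V_i)$ for the mean service. The policy is \emph{regular} if:
\begin{itemize}
\item[(R1)] $\pi_{ik}$ is unchanged when $\bm q$ is multiplied by a positive scalar, and is zero when $q_i=0$;
\item[(R2)] $\pi_{ik}$ is nonincreasing in $q_j$ for each $j\ne i$;
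\item[(R3)] $\pi_{ik}$ is continuous at every $\bm q$ with $q_i>0$.
\end{itemize}
The maximum-weight policy of \cite{OMES}, run with any table and with an arbitrarily small random dither as in Section 4.2, is regular. It stays regular if the queue lengths are raised to a common positive power.

A policy is \emph{$\rho$-efficient} for an instance if it is stable whenever $\bm\lambda\in\rho'\Lam$ for some $\rho'<\rho$. Define $B(N,M,\rho)$ as the least integer $b\ge0$ with the following property: for all marginals of resolution $M$, there is a list of at most $2^b$ regular policies that contains a $\rho$-efficient policy for every instance with these marginals. Thus an encoder who knows the joint statistics, but not the load, can configure the scheduler with $B(N,M,\rho)$ bits.

\section{No Knowledge of the Joint Statistics}

Two constants determine the thresholds. The first is
\[
H=\sum_{k=1}^K\Big(1-\frac{r_{k-1}}{r_k}\Big)\le 1+\ln\frac{r_K}{r_1},
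\]
which is familiar from revenue management without demand information \cite{BQ}. For the second, let $\psi:[0,1)\to[0,\infty)$ be the inverse of the increasing concave function $\phi(a)=a(1-e^{-1/a})$, where $\phi(0)=0$. Define $\rho^*\approx0.78$ by
\begin{equation}\label{eq:rho}
\int_0^\infty\psi(\rho^*e^{-s})\,ds=1 .
\end{equation}
The following policy is the CDF-based scheduler of \cite{Park}, with time shares proportional to the queue lengths and with a random rate.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Rank policy}

\smallskip
\emph{(1) User selection:} Among the nonempty queues, serve the one with the smallest $T_i/Q_i$.

\smallskip
\emph{(2) Blind rate selection:} Use rate $r_k$ with probability $(1-r_{k-1}/r_k)/H$.
}}
\medskip

Under blind rate selection, the goodput at rank $v$ is $\bar g_i(v)/H$, where
\begin{equation}\label{eq:gbar}
\bar g_i(v)=E[C_i\mid V_i=v]\ge g_i(v).
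\end{equation}

\begin{proposition}\label{p:rank}
The rank policy is regular, and it is $(\rho^*/H)$-efficient for every instance.
\end{proposition}

\textit{Proof Outline:} We compute the time share that each user needs in order to obtain a fraction $\rho^*/H$ of its throughput under an arbitrary rule. A majorization argument shows that these shares sum to at most one. A Lyapunov argument then gives stability. See Appendix B.

\section{Finite-Bit Knowledge of the Joint Statistics}

\subsection{Illustration of the Role of the Load}

We first give the intuition. Suppose that $n$ users carry similar loads and the others are silent. An efficient scheduler serves each active user mostly at ranks of order $1/n$. The user's queue length can compensate for an error in the overall scale of its table, but not for an error in the shape of the table near these ranks. Since $n$ is not known in advance, the shape matters on about $\log N$ separate scales.

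Ranks far below $1/N$ need no description for user selection, because they are so rare that a user can be served almost whenever one occurs. The rate must still be chosen correctly at these ranks. Rate adaptation therefore involves all $\log M$ scales of the estimator.

\subsection{Compressed-Table Policy}

\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Table policy (parameterized by $\delta>0$)}

\smallskip
For each user, the bits specify a nonincreasing table $\hat g_i(v)\ge0$ and a choice of rate, possibly random, for each rank $v$.

\smallskip
\emph{(1) User selection:} Draw independent $\xi_i$, uniform on $[1,1+\delta]$. Serve the user with the largest $Q_i\,\xi_i\,\hat g_i(V_i)$, and idle if all these products vanish.

\smallskip
\emph{(2) Rate selection:} Use the rate specified for the rank of that user.
}}
\medskip

Ties between positive products have probability zero, so this policy is regular.

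\begin{proposition}\label{p:upper}
For all $N$, $M$ and $0<\eps\le1/2$, table policies give the following bounds, with absolute constants:
\begin{itemize}
\item[(a)] $B\big(N,M,(1-\eps)/H\big)=O\big(\eps^{-1/2}N\log(N/\eps)\big)$;
\item[(b)] $B(N,M,1-\eps)=O\big(\eps^{-1}N\log(M/\eps)\log(2K)\big)$.
\end{itemize}
\end{proposition}

\textit{Proof Outline:} For (a), we use blind rates. The probability of serving a user is monotone in its rank, so it suffices to approximate the \emph{integral} of the goodput. This integral is concave and costs $O(\eps^{-1/2})$ bits per octave of ranks. For (b), we record a rate and a rounded goodput on a geometric grid of ranks. See Appendix C.

\subsection{Bits Needed to Cross the Thresholds}

\begin{proposition}\label{p:lower}
Fix the rates and $\rho<1$. For all sufficiently large $N$ and all $M\ge N$, with constants that depend only on the rates and $\rho$:
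\begin{itemize}
\item[(a)] if $\rho>\rho^*/H$, then $B(N,M,\rho)=\Omega(N\log N)$;
\item[(b)] if $\rho>1/H$, then $B(N,M,\rho)=\Omega(N\log M)$.
\end{itemize}
\end{proposition}

\textit{Proof Outline:} For (a), we hide a rank threshold and a channel level at each of order $\log N$ scales in every user's table. If the list of policies is short, one policy must handle all choices of these parameters for some group of users at some scale. We find a queue vector at which this policy gives each member of the group a small time share. We then choose the parameters so that all these queues grow. Part (b) uses only loads with one active user. See Appendix D.

\medskip
Propositions \ref{p:rank}--\ref{p:lower} together give the three regimes. The third is empty when $K=1$, since then $H=1$.

\begin{corollary}
For fixed rates and fixed $\rho$, as $N\to\infty$ and uniformly in $M\ge N$,
\[
B(N,M,\rho)=\begin{cases}
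0, & 0<\rho\le\rho^*/H,\\
\Theta(N\log N), & \rho^*/H<\rho<1/H,\\
\Theta(N\log M), & 1/H<\rho<1.
\end{cases}
\]
\end{corollary}

In particular, $o(\log N)$ bits per user do not improve the asymptotic worst-case guarantee of regular policies at all.

\subsection{Throughput - Description Length Tradeoff}

We now let $\rho$ approach one. Both bounds of Proposition \ref{p:upper} turn out to have the right dependence on $\eps$.

\begin{proposition}\label{p:eps}
For each set of rates there is $\eps_0>0$ such that, for $0<\eps\le\eps_0$ and $M\ge N\ge N_0(\eps)$,
\[
B(N,M,1-\eps)=\begin{cases}
\Theta\big(\eps^{-1/2}N\log N\big), & K=1,\\
\Theta\big(\eps^{-1}N\log M\log K\big), & K\ge2 .
\end{cases}
\]
The implied constants are absolute.
\end{proposition}

\textit{Proof Outline:} We construct a large family of instances, no two of which share a $(1-\eps)$-efficient regular policy. The harder case is $K=1$, where the tables are perturbations of $v^{-1/2}$ of relative size $\theta$. A shared policy would yield one rule that is nearly maximum-weight for both instances, under two possibly different weight vectors. We show that both weight vectors are nearly constant. The two instances then disagree about the best user with probability of order $\theta$, by a margin of order $\theta$. This forces $\eps=\Omega(\theta^2)$. See Appendix E.

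\medskip
The encodings in Proposition \ref{p:upper} treat each user separately. In the ranges above, joint encoding of the users therefore saves at most a constant factor.

\section{Conclusion}

We determined how many bits of the channel/estimator joint statistics a regular scheduler needs, in order of magnitude, for ordered estimators in large networks. The cost of user selection is governed by the number of users, and the cost of rate adaptation by the resolution of the estimator.

The lower bounds do not cover non-regular policies, or policies that keep relearning under the actual load. They are worst-case bounds, and the hard instances have success probabilities that vary by a factor polynomial in $N$ or $M$. The leading constants, and the order at the boundary $\rho=1/H$, remain open.

\appendix

\section{Three Lemmas on Regular Policies}

\begin{lemma}\label{l:stable}
Suppose there are constants $s_i>0$ such that, for every $\bm q$, the weights $w_i=q_i/s_i$ satisfy $\bm w\cdot\bm m(\bm q)\ge\rho\,h(\bm w)$. Then the policy is $\rho$-efficient.
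\end{lemma}

\begin{proof}
Let $\bm\lambda\in\rho'\Lam$ with $\rho'<\rho$. The drift of $\sum_iQ_i^2/s_i$ is at most a constant minus $2(\rho-\rho')h(\bm w)$. Since $h(\bm w)\ge\max_iw_iEg_i(V_i)$, the drift is below $-1$ outside a finite set. In every nonzero state, with positive probability a packet leaves and none arrives. So $\bm0$ is reachable from every state, and it has a self-loop. Foster's criterion gives convergence in distribution.
\end{proof}

\begin{lemma}\label{l:unstable}
Let a regular policy be $\rho$-efficient, and let $\bm q\ne\bm0$. Then no $\bm\lambda\in\rho\Lam$ satisfies $\lambda_i>m_i(\bm q)$ for all $i$ with $q_i>0$. In particular, $m_i(\bm e_i)\ge\rho Eg_i(V_i)$, where $\bm e_i$ is the $i$th unit vector.
\end{lemma}

\begin{proof}
Suppose that such a $\bm\lambda$ exists. After shrinking it slightly, we may assume $\bm\lambda\in\rho'\Lam$ with $\rho'<\rho$. Let $J=\{i:q_i>0\}$. By (R3), there is $\eta>0$ with $\lambda_i>m_i(\bm q+\eta q_i\bm e_i)$ for all $i\in J$.

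Consider a state $\bm Q$ with $z=\min_{i\in J}Q_i/q_i>0$. Call $i\in J$ \emph{low} if $Q_i/q_i\le(1+\eta)z$. For a low $i$, rescale $\bm Q$ so that its $i$th coordinate is $(1+\eta)q_i$. Every other coordinate $j$ is then at least $q_j$. By (R1) and (R2), $m_i(\bm Q)\le m_i(\bm q+\eta q_i\bm e_i)$. Since $0\le S_i\le r_K$, there are $\theta,\beta\in(0,1)$, independent of $\bm Q$, such that $E[e^{\theta(S_i-A_i)/q_i}\mid\bm Q]\le1-\beta$ for every low $i$.

Put $Y=\sum_{i\in J}e^{-\theta Q_i/q_i}$. Each term that is not low is at most $e^{-\theta\eta z}Y$, and it grows by at most a bounded factor in one slot. Hence there is $z_0$ such that
\[
E\big[Y[t+1]\mid\bm Q[t]\big]\le(1-\beta/2)\,Y[t]\qquad\text{whenever }z\ge z_0 .
\]
Start from a state with $Y\le e^{-\theta z_0}/2$. By optional stopping, with probability at least $1/2$ the value $z$ never falls below $z_0$. On this event $Y[t]\to0$ almost surely, so the queues in $J$ diverge. This contradicts stability.
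\end{proof}

The next lemma is a form of Sperner's covering theorem. A similar argument is used in \cite{BG} to equalize shares.

\begin{lemma}\label{l:balance}
Let $\Delta$ be the simplex of probability vectors supported on a set $J$ of users. For $i\in J$, let $u_i:\Delta\to[0,\infty)$ vanish where $q_i=0$ and be continuous where $q_i>0$. Suppose $a_i\ge0$ and $\sum_iu_i\le\sum_ia_i$ on $\Delta$. Then some $\bm q\in\Delta$ has $u_i(\bm q)\le a_i$ for all $i\in J$.
\end{lemma}

\begin{proof}
The sets $\Delta_i=\{u_i\le a_i\}$ are closed and cover $\Delta$, and $\Delta_i$ contains the face $q_i=0$. Suppose they have no common point, and index $J$ cyclically. Normalizing the vector $(\mathrm{dist}(\bm q,\Delta_{i-1}))_{i\in J}$ defines a continuous map of $\Delta$ to itself, which has a fixed point $\bm q$ by Brouwer's theorem. If $\bm q\in\Delta_i$, then $q_{i+1}=0$, and so $\bm q\in\Delta_{i+1}$. Thus $\bm q$ lies in all the sets, a contradiction.
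\end{proof}

We also use the elementary direction of Border's condition \cite{Border}. For any rule, the quantities $X_i(\tau)=P(i\text{ is served},\,T_i\le\tau)$ satisfy
\begin{equation}\label{eq:border}
\sum_iX_i(\tau_i)\le P(T_i\le\tau_i\text{ for some }i)=1-e^{-\sum_i\tau_i}.
\end{equation}

\section{Proof of Proposition \ref{p:rank}}

Properties (R1) and (R2) are immediate, and (R3) holds because ties have probability zero. Let $\alpha=q_i/\sum_jq_j>0$. Given $T_i=t$, user $i$ is served with probability $e^{-t(1-\alpha)/\alpha}$. Hence $m_i(\bm q)=\mu_i(\alpha)$, where
\[
\mu_i(\alpha)=\frac1H\int_0^\infty\bar g_i(1-e^{-t})\,e^{-t/\alpha}\,dt .
\]
This function is continuous and strictly increasing, with $\mu_i(0)=0$.

\medskip\noindent\emph{(Time shares)} Take a rule with mean service vector $\bm\lambda^\circ$, and define
\[
\alpha_i=\sup_{\tau>0}\ \tau\,\psi\big(\rho^*X_i(\tau)/\tau\big).
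\]
We claim that $\sum_i\alpha_i\le1$. Fix numbers $\tau_i>0$, and order the users so that $y_i=X_i(\tau_i)/\tau_i$ is nonincreasing. Let $y(s)$ be the step function that takes the values $y_1,y_2,\dots$ on consecutive intervals of lengths $\tau_1,\tau_2,\dots$. By \eqref{eq:border}, $\int_0^sy\le1-e^{-s}$ at the breakpoints. By concavity of the right side, this also holds between them.

The function $f(y)=\psi(\rho^*y)$ is convex and increasing, so
\[
f(e^{-s})-f(y(s))\ge f'(y(s))\,\big(e^{-s}-y(s)\big).
\]
The factor $f'(y(s))$ is a nonnegative nonincreasing step function. The right side therefore has a nonnegative integral over $[0,\sum_i\tau_i]$. With \eqref{eq:rho}, this gives $\sum_i\tau_if(y_i)\le1$, which proves the claim.

By the definition of $\alpha_i$, we have $\int_0^\tau e^{-t/\alpha_i}dt=\tau\phi(\alpha_i/\tau)\ge\rho^*X_i(\tau)$ for all $\tau>0$. The goodput $g_i$ is a nonnegative combination of indicators $\one(T_i\le\tau)$ with $\tau\le\infty$. So \eqref{eq:gbar} yields $\mu_i(\alpha_i)\ge\rho^*\lambda_i^\circ/H$.

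\medskip\noindent\emph{(Stability)} Let $\bm\lambda=\rho'\bm\lambda^\circ$ with $\rho'<\rho^*/H$. For small $\zeta>0$, the positive numbers $a_i=(1-2\zeta)\alpha_i+\zeta/N$ have sum $\sigma<1$ and satisfy $\mu_i(a_i)\ge\lambda_i+\beta$ for some $\beta>0$. Put $z_i=Q_i/a_i$ and $z=\max_iz_i$. If $z_i\ge\sigma z>0$, then $Q_i/\sum_jQ_j\ge a_i$, and so $m_i(\bm Q)\ge\lambda_i+\beta$.

Consider the norm $W=(\sum_ia_iz_i^p)^{1/p}\le z$. It has $\partial_iW=(z_i/W)^{p-1}$. For large $p$,
\[
\nabla W\cdot(\bm\lambda-\bm m(\bm Q))\le(z/W)^{p-1}\Big(-\beta+\sigma^{p-1}\sum_i\lambda_i\Big)\le-\beta/2 .
\]
The gradient is bounded, scale invariant and continuous away from $\bm0$. By dominated convergence, the drift of $W$ differs from the left side by $o(1)$ as $\|\bm Q\|\to\infty$. Unused service does not affect this, since it occurs only when $Q_i<r_K$, where $\partial_iW\to0$. Stability follows as in Lemma \ref{l:stable}. \qed

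\section{Proof of Proposition \ref{p:upper}}

In both parts we take $\delta=\eps/4$.

\medskip\noindent\emph{(Part (a): encoding)} Use blind rates. Let $d=\lceil\log_2(N/\delta)\rceil$ and $v_0=2^{-d}$. For each user, put $s_i=\int_0^1\bar g_i$ and $L_i(v)=s_i^{-1}\int_0^v\bar g_i$. Then $L_i$ is concave and nondecreasing, with $L_i(0)=0$ and $L_i(1)=1$.

Record the integers $n_j=\lfloor\ln L_i(2^{-j})\rfloor$ for $0\le j<d$. Since $n_j-n_{j+1}\in\{0,1\}$, this takes at most $d$ bits. On $[1,2]$, the function $x\mapsto e^{-n_j}L_i(2^{-j-1}x)$ is concave and $e$-Lipschitz, with values in $[1/2,e]$. By Bronshtein's theorem \cite{Bron}, such functions can be covered by $2^{O(\delta^{-1/2})}$ balls of radius $\delta/4$ in the supremum norm. Record one ball for each $j$. The record has $O(d\delta^{-1/2})$ bits, and two functions with the same record agree within a factor $1+\delta$ on $[v_0,1]$.

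For each possible record, fix one function that produces it, and replace that function by its chord on $[0,v_0]$. Let $\hat g_i$ be the left derivative of the result, and put $\tilde g_i=s_i\hat g_i$.

\medskip\noindent\emph{(Part (a): efficiency)} Call $x:(0,1]\to[0,1]$ \emph{admissible} if it is nonincreasing and is constant on $(0,v_0]$. Up to a null set, such an $x$ is a mixture of indicators of intervals $(0,v]$ with $v\ge v_0$. Hence $\int\bar g_ix$ and $\int\tilde g_ix$ agree within a factor $1+\delta$.

Fix $\bm q$ and put $w_i=q_i/s_i$, so that $q_i\hat g_i=w_i\tilde g_i$. The probability $x_i(v)$ that the table policy serves $i$, given $V_i=v$, is admissible.

For comparison, consider the rule that maximizes $w_i\bar g_i(V_i)$, with ties broken by index. It serves $i$ with conditional probability $x_i^*(v)=\prod_{j\ne i}p_{ij}(v)$. Here $p_{ij}(v)$ is the length of the interval of ranks, ending at $1$, on which $j$ loses to $i$. Modify this rule whenever some rank is at most $v_0$: serve the user with such a rank if it is unique, and otherwise idle. The conditional service probabilities become
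\[
x_i'(v)=\begin{cases}(1-v_0)^{N-1},&v\le v_0,\\ \prod_{j\ne i}\min\{p_{ij}(v),1-v_0\},&v>v_0.\end{cases}
\]
Thus $x_i'$ is admissible, and $x_i'\ge(1-v_0)^{N-1}x_i^*\ge(1-\delta)x_i^*$. The dither costs at most a factor $1+\delta$. Therefore
\begin{align*}
H\,\bm w\cdot\bm m(\bm q)&=\sum_iw_i\int\bar g_ix_i\ \ge\ \frac{E\max_iw_i\tilde g_i(V_i)}{(1+\delta)^2}\ \ge\ \frac{\sum_iw_i\int\tilde g_ix_i'}{(1+\delta)^2}\\
&\ge\frac{1-\delta}{(1+\delta)^3}\,E\max_iw_i\bar g_i(V_i)\ \ge\ (1-\eps)h(\bm w).
\end{align*}
Lemma \ref{l:stable} completes part (a).

\medskip\noindent\emph{(Part (b))} Let $v_{-1}=0$ and $v_j=\min\{1,(1+\delta)^j/M\}$ for $j\ge0$, stopping at $1$. On $(v_{j-1},v_j]$, use a rate that is optimal at $v_j$, and put $\check g_i(v)=g_i(v_j)$. The actual goodput is at least $\check g_i$, because each $g_{ik}$ is nonincreasing.

Let $s_i=g_i(1/M)=\max_vg_i(v)$. Obtain $\hat g_i$ by rounding the positive values of $\check g_i/s_i$ down to powers of $1+\delta$, and replacing values below $\delta/M$ by zero. This table is a monotone sequence whose length and number of possible values are both $O(\delta^{-1}\log(M/\delta))$. It can therefore be encoded in $O(\delta^{-1}\log(M/\delta))$ bits. The rates take a further $\lceil\log_2K\rceil$ bits per interval.

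For $z\ge0$, the set $\{g_i>z\}$ is either empty or an interval $(0,u]$ with $u\ge1/M$. Hence $P(\check g_i(V_i)>z)\ge P(g_i(V_i)>z)/(1+\delta)$. For any $u_i\in[0,1]$, the function $t\mapsto1-\prod_i(1-tu_i)$ is concave on $[0,1]$. Integrating tail probabilities thus gives $E\max_iw_i\check g_i(V_i)\ge h(\bm w)/(1+\delta)$.

Finally, $\check g_i\ge s_i\hat g_i\ge\check g_i/(1+\delta)-\delta s_i/M$, and $w_is_i/M\le h(\bm w)$ for every $i$. With $w_i=q_i/s_i$, we obtain
\[
\bm w\cdot\bm m(\bm q)\ge\frac{E\max_iw_is_i\hat g_i(V_i)}{1+\delta}\ge\frac{(1+\delta)^{-2}-\delta}{1+\delta}\,h(\bm w)\ge(1-\eps)h(\bm w).
\]
Lemma \ref{l:stable} applies again. \qed

\section{Proof of Proposition \ref{p:lower}}

Put $r_{K+1}=\infty$ and $\nu_k=(1-r_k/r_{k+1})/H$. Then $\nu$ is a probability vector, and
\begin{equation}\label{eq:nu}
\sum_{k\ge j}\nu_k\frac{r_j}{r_k}=\frac1H\qquad\text{for every }j.
\end{equation}
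We begin with a lemma about a single scale.

\begin{lemma}\label{l:static}
For each $\rho_1>\rho^*$ there are $\delta,\beta>0$ and integers $D\ge2$ and $n_0$ with the following property. Suppose a rule serves each of $n\ge n_0$ given users with probability at most $1/n$, and let $X_i$ be as in \eqref{eq:border}. Then there are thresholds $\tau_i\in\{\delta/n,2\delta/n,\dots,D\delta/n\}$ and a second rule under which, for each of these users,
\[
p_i:=P(i\text{ is served},\,T_i\le\tau_i)\ge\max\{X_i(\tau_i)/\rho_1,\ \beta/n\}.
\]
\end{lemma}

\begin{proof}
Let $\eta=\ln(\rho_1/\rho^*)$ and $y_j=\rho^*e^{-(j-1)\eta}$. By \eqref{eq:rho}, $\eta\sum_{j\ge1}\psi(y_j)>1$. Choose $j_0$ with $Z=\sum_{j\le j_0}\psi(y_j)>1/\eta$. Then choose $0<\delta<\eta-1/Z$ and $D\ge\max\{2,1/(\delta y_{j_0})\}$.

For $j\le j_0$, let $\tau_{ij}$ be the first positive multiple of $\delta/n$ at which $X_i(\tau)\le y_j\tau$. Since $X_i\le1/n$, we have $\tau_{ij}\le D\delta/n$. By minimality and \eqref{eq:border}, the sum $u=\sum_i(\tau_{ij}-\delta/n)$ satisfies $y_ju\le1-e^{-u}$. Hence $u\le1/\psi(y_j)$, and so $\sum_i\tau_{ij}\le1/\psi(y_j)+\delta$.

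Independently assign each user to class $j$ with probability $\psi(y_j)/Z$, and set $\tau_i=\tau_{ij}$ accordingly. The sum of the thresholds in a class has mean at most $1/Z+\delta<\eta$ and variance at most $(D\delta)^2/n$. For large $n$, Chebyshev's inequality gives an assignment in which all $j_0$ sums are at most $\eta$.

Order the users by increasing class, and serve the first one with $T_i\le\tau_i$. Since $1-e^{-\tau}\ge\tau e^{-\tau}$, a user of class $j$ has $p_i\ge\tau_ie^{-j\eta}$. Also $X_i(\tau_i)\le y_j\tau_i=\rho_1\tau_ie^{-j\eta}$. The lemma follows with $\beta=\delta e^{-j_0\eta}$.
\end{proof}

A set $\mathcal F\subseteq\{1,\dots,a\}^m$ \emph{shatters} a set of coordinates if every pattern of letters on them occurs in $\mathcal F$. Karpovsky and Milman \cite{KM} proved that if $\mathcal F$ shatters no set of $s$ coordinates, then $|\mathcal F|\le\sum_{j<s}\binom mj(a-1)^{m-j}$. With the Chernoff bound for a binomial variable with parameters $m$ and $1/a$, this gives
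\begin{equation}\label{eq:KM}
|\mathcal F|>a^me^{-m/(8a)}\quad\Longrightarrow\quad\mathcal F\text{ shatters a set of at least }m/(2a)\text{ coordinates.}
\end{equation}

\noindent\emph{(Part (a): instances)} Choose $\rho_1\in(\rho^*,\rho H)$ and take the constants of Lemma \ref{l:static}. Fix an integer $\Gamma\ge\max\{2,n_0\}$ such that
\begin{equation}\label{eq:Gamma}
\frac{\rho_1}H+\frac{1+D\delta}{(\Gamma-1)\beta}<\rho .
\end{equation}
Let $L=\lfloor\ln N/(4\ln\Gamma)\rfloor$, and let $n_l=\Gamma^{2l}\le\sqrt N$ for $1\le l\le L$. A \emph{word} assigns to each pair $(i,l)$ a letter $(d_{il},k_{il})\in\{1,\dots,D\}\times\{1,\dots,K\}$. It defines an instance by
\begin{equation}\label{eq:inst}
P(C_i\ge r_j\mid T_i)=\kappa\sum_{l=1}^L\frac{\Gamma^l}{r_{k_{il}}}\,\one\Big(T_i\le\frac{d_{il}\delta}{n_l}\Big)\,\one(j\le k_{il}),
\end{equation}
where $\kappa>0$ is small enough to make these probabilities. The estimate values are the intervals cut out by all the points $d\delta/n_l$, so the marginals do not depend on the word. These points are bounded multiples of $\delta/n_L$. Each interval thus has probability $\Omega(N^{-1/2})$, which exceeds $1/M$ for large $N$.

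\medskip\noindent\emph{(Part (a): counting)} Let $a=DK$. We show that a regular policy is $\rho$-efficient for at most a fraction $e^{-NL/(8a)}$ of the words. This implies $2^B\ge e^{NL/(8a)}$, as required.

Suppose instead that the set $\mathcal F$ of such words is larger. By \eqref{eq:KM}, there is a scale $l$ at which $\mathcal F$ shatters the coordinates of at least $N/(2a)$ users. For large $N$, we can choose a set $J$ of exactly $n=n_l$ of them. Apply Lemma \ref{l:balance} to the probabilities of being served, with $a_i=1/n$. It gives a vector $\bm q$, supported on $J$, at which each user is served with probability at most $1/n$. Apply Lemma \ref{l:static} to the rule used at $\bm q$, obtaining $\tau_i$ and $p_i$.

Let $X_{ij}$ be the probability that this rule serves $i$ at rate $r_j$ and that $T_i\le\tau_i$. Averaging with \eqref{eq:nu} shows that some $k_i$ satisfies
\[
\sum_{j\le k_i}\frac{r_j}{r_{k_i}}X_{ij}\le\frac{X_i(\tau_i)}H\le\frac{\rho_1p_i}H .
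\]
By shattering, some word in $\mathcal F$ has the letter $(n\tau_i/\delta,k_i)$ at $(i,l)$ for every $i\in J$. Consider its instance. Term $l$ of \eqref{eq:inst} contributes at most $\kappa\Gamma^l\rho_1p_i/H$ to $m_i(\bm q)$. Whatever their letters, the other terms contribute at most
\[
\kappa\sum_{l'<l}\frac{\Gamma^{l'}}n+\kappa\sum_{l'>l}\Gamma^{l'}\frac{D\delta}{n_{l'}}\le\frac{\kappa\Gamma^l}n\cdot\frac{1+D\delta}{\Gamma-1}.
\]
By \eqref{eq:Gamma} and $p_i\ge\beta/n$, we get $m_i(\bm q)<\rho\kappa\Gamma^lp_i$ for all $i\in J$. On the other hand, the second rule of Lemma \ref{l:static}, used with the rates $r_{k_i}$, gives each $i\in J$ mean service at least $\kappa\Gamma^lp_i$. This contradicts Lemma \ref{l:unstable}.

\medskip\noindent\emph{(Part (b))} Choose an integer $\Gamma\ge2$ with $\zeta=\rho(1-1/\Gamma)-1/H>0$, and let $L=\lfloor\log_\Gamma M\rfloor$. Draw the $k_{il}$ independently from $\nu$. Use \eqref{eq:inst} with its first indicator replaced by $\one(V_i\le\Gamma^{-l})$. The intervals cut out by the points $\Gamma^{-l}$ have length at least $1/M$. Using rate $r_{k_{il}}$ on $(\Gamma^{-l-1},\Gamma^{-l}]$ shows that $Eg_i(V_i)\ge\kappa L(1-1/\Gamma)$.

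For a fixed policy, $m_i(\bm e_i)=\kappa\sum_lY_{il}$, where
\[
Y_{il}=\Gamma^l\sum_{j\le k_{il}}\frac{r_j}{r_{k_{il}}}\,E\big[\pi_{ij}(\bm e_i,\widehat{\bm C})\,\one(V_i\le\Gamma^{-l})\big].
\]
The $Y_{il}$ are independent and lie in $[0,1]$. By \eqref{eq:nu}, their means are at most $1/H$. By Lemma \ref{l:unstable}, $\rho$-efficiency requires their average to be at least $1/H+\zeta$. Hoeffding's inequality bounds the probability of this by $e^{-2\zeta^2NL}$. Hence $2^B\ge e^{2\zeta^2NL}$. \qed

\section{Proof of Proposition \ref{p:eps}}

The upper bounds follow from Proposition \ref{p:upper} once $N\ge1/\eps$. For the lower bounds, we use the Gilbert--Varshamov bound in the following form. Over an alphabet of size $a\ge2$, there are at least $a^{m/6}$ words of length $m$, any two of which differ in at least $m/4$ places. We call them \emph{codewords}. It suffices to show that no regular policy is $(1-\eps)$-efficient for two codewords. Throughout, $\kappa>0$ is small enough that all success probabilities are at most one.

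\subsection*{Several rates}

Let $\sigma=17\eps$, and define $\theta$ by $e^{-\theta}=1-\sigma$. Choose $\eps_0$ so that $\sigma\le1/2$ and $e^\theta\le r_{k+1}/r_k$ for $1\le k<K$. Put $L=\lfloor\ln M/(2\theta)\rfloor$. A word $(k_{ij})\in\{1,\dots,K\}^{NL}$ defines the goodputs
\[
g_{ik}(v)=\kappa e^{j\theta}e^{-\theta\one(k\ne k_{ij})}\qquad\text{for }v\in(e^{-(j+1)\theta},e^{-j\theta}],\quad0\le j<L,
\]
with $g_{ik}=\kappa e^{L\theta}$ on $(0,e^{-L\theta}]$. Each $g_{ik}$ is nonincreasing in $v$, and $g_{ik}/r_k$ is nonincreasing in $k$. So this is an instance. For large $M$, it has resolution $M$, and $Eg_i(V_i)=\kappa(1+L\sigma)\le2\kappa L\sigma$.

Suppose a policy is $(1-\eps)$-efficient for two codewords. Sum the shortfalls $Eg_i(V_i)-m_i(\bm e_i)$ over all users and both instances. By Lemma \ref{l:unstable}, the total is at most $4\eps\kappa NL\sigma$. On an interval where the words differ, every action is suboptimal in at least one instance, so the interval contributes at least $\kappa\sigma^2$. The total is therefore at least $\kappa NL\sigma^2/4$. This gives $\sigma\le16\eps$, a contradiction. Hence $B\ge\frac16NL\log_2K$, which has the required order.

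\subsection*{One rate}

The argument separates instances by their supporting prices, in the spirit of the communication lower bounds of \cite{NS}. Below, $c_1,c_2,\dots$ are positive absolute constants.

\medskip\noindent\emph{(Instances)} Let $\ell$ be a large integer and $\theta=(\ln2)/(2\ell)$, and assume $\eps\le\theta$. Put
\[
L=\lfloor\tfrac14\log_2N\rfloor,\qquad v_*=4^{-L-6},\qquad f(v)=\max\{v,v_*\}^{-1/2}.
\]
Cut $(v_*,1]$ into \emph{cells} at the points $4^{-j/\ell}$. Across a cell, $f$ changes by the factor $e^{2\theta}$. Split each cell $I$ into two \emph{halves} at its geometric midpoint, and let $f_I$ be the value of $f$ there.

Each cell of each user carries a letter. Letter $0$ means that $g_i=\kappa f_I$ on the cell. Letter $1$ means that $g_i=\kappa e^{\theta}f_I$ on the left half and $g_i=\kappa e^{-\theta}f_I$ on the right half. On $(0,v_*]$, let $g_i=\kappa f$. For any letters, $g_i$ is nonincreasing and within a factor $e^\theta$ of $\kappa f$.

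Set one user aside and label it $0$. Its goodput is a fixed nonincreasing step function on a finer geometric grid, within a factor $e^{\theta/12}$ of $\kappa f$. The intervals of all users can be taken to have length $\Omega(\theta v_*)$, so the marginals have resolution $M$ for large $N$.

Among the other users, choose $N'\ge N/2$, with $N'$ a multiple of $4^L$. For $1\le l\le L$, \emph{window} $l$ consists of the $\ell$ cells in $(4^{-l-6},4^{-l-5}]$. A binary word of length $N'L\ell$ gives the letters of the chosen users in all the windows. All other letters are $0$. For each $l$, divide the chosen users into groups of size $4^l$.

Suppose a regular policy is $(1-\eps)$-efficient for two codewords. There are a window $l$ and a group $J$ of size $n=4^l$ on which these words differ in at least $n\ell/4$ places. Let $J^+=J\cup\{0\}$, and define
\[
F_0=f(V_0),\quad G_0=\frac{g_0(V_0)}\kappa,\qquad F_i=\frac{f(V_i)}{\sqrt n},\quad G_i=\frac{g_i(V_i)}{\kappa\sqrt n}\quad(i\in J).
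\]
Primes will denote the corresponding quantities for the second codeword. We have $P(F_0>z)\le z^{-2}$ and $P(F_i>z)\le z^{-2}/n$, with equality for $1\le z<128$ and for $1\le z<64$, respectively. In particular, $EF_0\le2$ and $E\max_{i\in J}F_i\le2$. On window $l$, both $G_i$ and $G_i'$ lie in $[32,64]$.

\medskip\noindent\emph{(A common rule)} The \emph{reference rule} serves the user in $J^+$ with the largest $F_i$, breaking ties uniformly. Let $a_i=E[F_i\one(i\text{ is served})]$ under this rule. Then $a_0\le2$ and, by symmetry, $a_i\le2/n$ for $i\in J$. No rule has a larger sum of these expectations. Lemma \ref{l:balance} therefore gives a vector $\bm q$, supported on $J^+$, such that $x_i=\pi_{i1}(\bm q,\widehat{\bm C})$ satisfies $E[x_iF_i]\le a_i$ for all $i\in J^+$.

By Lemma \ref{l:unstable}, no point of $(1-\eps)\Lam$ exceeds $\bm m(\bm q)$ in all the coordinates of $J^+$. The separating hyperplane theorem gives a nonzero $\bm w\ge\bm0$ with
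\begin{equation}\label{eq:near}
\sum_{i\in J^+}w_iE[x_iG_i]\ge(1-\eps)\,E\max_{i\in J^+}w_iG_i .
\end{equation}
Normalize it by $w_0+\frac1n\sum_{i\in J}w_i=2$, so that $\sum_iw_ia_i\le4$. The left side of \eqref{eq:near} is at most $e^\theta\sum_iw_ia_i$. For small $\theta$, it follows that
\begin{equation}\label{eq:two}
E\max_{i\in J^+}w_iG_i\le5,\qquad E\max_{i\in J^+}w_iF_i-\sum_{i\in J^+}w_ia_i\le c_1\theta .
\end{equation}
The same statements hold for the second codeword, with the same rule $x$ and some weights $\bm w'$.

\medskip\noindent\emph{(The weights are nearly constant)} The second expression in \eqref{eq:two} is the expected shortfall of the reference rule under the weights $\bm w$. For $i\in J$, consider the event that $F_0,F_i\in(1,2)$ and $F_j\le1$ for all other $j\in J$. These events are disjoint. The condition on the other users has probability $(1-1/n)^{n-1}\ge1/e$, and $(F_0,F_i)$ has density at least $1/(16n)$ on $(1,2)^2$.

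Suppose $w_i>w_0$, and put $t=(w_i-w_0)/w_i$. On the part of the event where $F_i<3/2$ and $F_i<F_0<F_i+t/2$, the reference rule serves user $0$. Its shortfall there is at least $w_iF_i-w_0F_0\ge(w_i-w_0)/2$. This part has area $t/4$ in $(1,2)^2$. The case $w_i<w_0$ is symmetric. Summing over $i$, with $0/0$ read as $0$, we obtain
\[
\frac1n\sum_{i\in J}\frac{(w_i-w_0)^2}{w_i+w_0}\le c_2\theta .
\]
By the Cauchy--Schwarz inequality and the normalization, $\frac1n\sum_{i\in J}|w_i-w_0|\le\sqrt{2c_2\theta}$. For small $\theta$, it follows that $w_0\in[0.9,1.1]$, and that $w_i\in[0.9,1.1]$ for all but $n/16$ users. The same holds for $\bm w'$. Hence there are at least $n\ell/8$ pairs $(i,I)$, with $i\in J$ and $I$ in window $l$, such that the two letters differ and $w_i,w_i'\in[0.9,1.1]$.

\medskip\noindent\emph{(The instances conflict)} Fix such a pair. The quantities $u=w_iG_i/w_0$ and $u'=w_i'G_i'/w_0'$ are constant on each half of $I$ and lie in $[26,79]$. The value of $\ln(u/u')$ differs by $2\theta$ between the two halves. So $|\ln(u/u')|\ge\theta$ on at least one half. Assume that $u\ge e^\theta u'$ there; otherwise exchange the roles of the instances. Consider the event that
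\begin{itemize}
\item[(i)] $V_i$ lies in this half;
\item[(ii)] $\ln(F_0/u')\in[5\theta/12,7\theta/12]$;
\item[(iii)] $w_jG_j\le20$ and $w_j'G_j'\le20$ for all $j\in J\setminus\{i\}$.
\end{itemize}
These conditions are independent. The first has probability $\Omega(\theta/n)$ and the second has probability $\Omega(\theta)$. The third has probability at least $1/2$, by \eqref{eq:two} and Markov's inequality. Since $w_iG_i>28$ on the event, the events for different pairs are disjoint.

Condition (ii) gives $e^{\theta/3}u'\le G_0\le e^{-\theta/3}u$. Thus
\[
w_0G_0\le e^{-\theta/3}w_iG_i,\qquad w_0'G_0\ge e^{\theta/3}w_i'G_i',\qquad \min\{w_iG_i,\,w_i'G_i'\}>28 .
\]
For small $\theta$, every action other than serving $i$ falls short of $\max_jw_jG_j$ by at least $\theta$. Likewise, every action other than serving $0$ falls short of $\max_jw_j'G_j'$ by at least $\theta$. The expected shortfalls of the rule $x$ in the two instances therefore sum to at least
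\[
\frac{n\ell}8\cdot\frac{c_3\theta^2}n\cdot\theta=c_4\theta^2 .
\]
By \eqref{eq:near} and \eqref{eq:two}, they sum to at most $10\eps$.

Take $\ell=\lfloor c_5\eps^{-1/2}\rfloor$, with $c_5$ small enough that $c_4\theta^2>10\eps$ and $\theta\ge\eps$. Take $\eps_0$ small enough that $\theta$ meets the smallness conditions above. The two bounds are then contradictory, so each codeword needs its own policy. Hence $B\ge N'L\ell/6=\Omega(\eps^{-1/2}N\log N)$. \qed

\end{document}
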